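\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pc}{\mathcal{P}_r}
\newcommand{\Sc}{\mathcal{S}_r}
\newcommand{\Uc}{\mathcal{U}_r}
\newcommand{\tr}{\operatorname{tr}}

\title{Iterated Ridge IV and the Exact Minimax Value of Pairing Weak Instruments with Treatments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ridge IV estimator $(Z'D+\lambda I)^{-1}Z'Y$ changes when the instruments are reordered, because the identity matrix pairs instrument $j$ with treatment $j$. We determine what this pairing is worth. Suppose that each of $K$ treatments has its own instrument of strength $c/\sqrt n$, with unknown spillovers of relative size at most $r<1$. If $K^{1-1/m}\ll c^2\ll K^{1-1/(m+1)}$, the minimax root mean squared error for one coefficient converges to exactly $r^m$. It is attained by $m$ rounds of rescaled ridge IV, without sample splitting. For estimators that are invariant to rotations of the instruments, such as 2SLS, LIML and penalized GMM, the best limit is $2r^\ell/(1+r^{2\ell})$ with $\ell=\lfloor m/2\rfloor$. Both limits come from a general identity between the minimax risk and the error of the best degree-$m$ polynomial method for a noiseless linear system.
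\end{abstract}

\section{Introduction}

Studies with many treatments often have one instrument designed for each treatment. An experiment may randomize a separate encouragement for each of $K$ programs, for example. An encouragement mainly moves participation in its own program, but it also has small, unknown effects on the others. Two-stage least squares (2SLS) uses only the span of the instruments, so it discards the knowledge of which instrument belongs to which treatment.

\citet{rajkumar} proposed to stabilize 2SLS by adding a constant to its denominator. In a just-identified system this gives
\begin{equation}\label{ridge}
(Z'D+\lambda_n I)^{-1}Z'Y .
\end{equation}
He also gave a formula for over-identified systems and, for one treatment, an interpretation as penalized GMM. The matrix versions of those two estimators are unchanged when the instruments are rotated. Estimator (\ref{ridge}) is not even unchanged when they are reordered. Is that a defect, or does (\ref{ridge}) use information that the others lose?

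We show that it uses information, and we compute how much. As the instruments grow stronger, the minimax error for one coefficient descends a staircase, with drops at $c^2=1,K^{1/2},K^{2/3},K^{3/4},\dots$. Each step supports one more round of fitting (\ref{ridge}) to its own residuals, and no estimator does better. A rotation-invariant estimator improves only at every second step. Up to a bounded factor, using the pairing squares the error. All of this occurs while the first-stage signal per instrument tends to zero.

Section \ref{sec-lit} reviews earlier work, and Section \ref{sec-model} sets up the model. Section \ref{sec-ridge} bounds the risk of iterated ridge IV and of a split-sample relative. Section \ref{sec-lower} gives a lower bound for all estimators. Section \ref{sec-dual} shows by convex duality that the bounds meet. Section \ref{sec-results} gives the value of the pairing, and Section \ref{sec-conc} lists what remains open.

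\section{Literature}\label{sec-lit}

We use the local first stage of \citet{staiger}. Other regularized IV estimators include those of \citet{carrasco} and \citet{sengupta}. In inverse problems, shifting an operator by $\lambda I$ is the method of \citet{lavrentiev}, and iterating it is standard. Our assumption on the first stage is a quantitative matrix version of the known sign in \citet{andrews}. Powers of a nonsymmetric noise matrix are known to have little bias \citep{tao,chen}, and Lemma \ref{lem-full} is an IV version of that observation.

\subsection{The many weak instrument problem}

With one treatment and $K$ instruments there is a single threshold, at concentration parameter $\sqrt K$ \citep{chao,mikusheva}. With $K$ treatments, we find that this is the first of infinitely many thresholds for invariant estimators.

The closest work in method is \citet{kong}. They estimate the noise variance of an exogenous regression in dimension $d$ by approximating an inverse covariance matrix with a polynomial and estimating each monomial without bias. The scales $d^{1-1/m}$ appear in their upper bound, and our Lemma \ref{lem-split} follows their idea, with sample splitting as in \citet{angrist}. Their lower bounds match up to constants but do not identify the limiting risk. \citet{lu} obtains matching rates for a linear functional of an exogenous regression in proportional dimension. We obtain the limit itself on every step, under endogeneity, for general classes of nonsymmetric matrices.

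Polynomial approximation also governs the number of exact matrix--vector products needed to solve a linear system \citep{nemirovsky,derezinski}. In our problem the whole matrix is observed, and noise is what limits the degree. Our lower bound uses the information-percolation inequality of \citet{abbe}; see also \citet{polyanskiy}. The duality step is Smolyak's lemma from optimal recovery \citep{micchelli,donoho}.

\section{Model}\label{sec-model}

There are $K$ treatments and $K$ instruments, and for $i=1,\dots,n$,
\begin{equation}\label{model}
Y_i=D_i'\beta+\epsilon_i,\qquad D_i=\Pi'Z_i+\eta_i,\qquad \Pi=\frac{c}{\sqrt n}\,M .
\end{equation}
Let $u_i=\epsilon_i+\eta_i'\beta$ be the reduced-form error. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. We assume $\|\beta\|\le1$ and estimate $\theta=e'\beta$, where $e$ is the first coordinate vector. Nothing is assumed sparse.

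The matrix $M$ is unknown. For fixed $0<r<1$, we compare three classes:
\begin{align*}
\Pc&=\{M:\|M-I\|\le r\} &&\text{(paired)},\\
\Sc&=\{M\in\Pc: M=M'\} &&\text{(symmetric spillovers)},\\
\Uc&=\{M:\text{singular values in }[1-r,1+r]\} &&\text{(unpaired)}.
\end{align*}
Each contains real square matrices of every size. More generally, call such a class $\M$ \emph{regular} if it contains the $1\times1$ identity, is closed under direct sums and under $M\mapsto OMO'$ for orthogonal $O$, and has $\Lambda:=\sup_{\M}\|M\|<\infty$. The three classes above are regular.

Put
\[
\mu=\frac{c^2}{K}<1,\qquad \kappa=\frac{\log K}{\log(1/\mu)} .
\]
Throughout, $K\to\infty$, $\mu\to0$ and $n\ge K\max(1,\kappa)$. For a fixed integer $m\ge1$, we say that the design is \emph{on step $m$} if
\begin{equation}\label{step}
K\mu^m\to\infty\quad\text{and}\quad K\mu^{m+1}\to0 .
\end{equation}
This is the range $K^{1-1/m}\ll c^2\ll K^{1-1/(m+1)}$, and on it $m=\lfloor\kappa\rfloor$ eventually.

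\section{Ridge estimation}\label{sec-ridge}

Write $\lambda_n=\lambda\sqrt n$. Given constants $g_1,\dots,g_m$, start from $\beta^{(0)}=0$ and set
\begin{equation}\label{iterate}
\beta^{(j)}=\beta^{(j-1)}+g_j\,\frac{\lambda}{c}\,(Z'D+\lambda_nI)^{-1}Z'\big(Y-D\beta^{(j-1)}\big).
\end{equation}
The factor $\lambda/c$ undoes the shrinkage toward zero. The \emph{iterated ridge IV} estimator $\hat\theta_m$ is $e'\beta^{(m)}$ truncated to $[-1,1]$, or zero if the inverse does not exist. We treat $c$ and $m$ as known until Section \ref{sec-results}.

\subsection{Sampling assumptions}

Like \citet{rajkumar}, we consider both constant and stochastic instruments. Fix $\omega\ge1$.

\begin{assumption}\label{as-fixed}
The instruments are nonrandom with $Z'Z=nI$. The vectors $(\eta_i',u_i)'$ are iid $\mathcal N(0,\Omega)$ for an unknown $\Omega\preceq\omega I$.
\end{assumption}

Let $A=Z'D/\sqrt n$, $b=Z'Y/\sqrt n$ and $X=(A,b)$. Under Assumption \ref{as-fixed}, $X=\bar X+\Xi$, where $\bar X=c(M,M\beta)$ and the rows of $\Xi$ are iid $\mathcal N(0,\Omega)$.

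\begin{lemma}[First-stage products, Version 1]\label{lem-full}
Let Assumption \ref{as-fixed} hold, let $\|M\|\le2$, and put $L=3\sqrt{\omega K}$. Then $\Pr(\|X\|>L)\to0$ uniformly. For all large $K$ and all $1\le j\le\sqrt K$,
\[
\big\|e'A^{j-1}b-c^je'M^j\beta\big\|_2\le\sqrt\omega\,j^2L^{j-1}.
\]
\end{lemma}

\begin{proof}
A $k\times k'$ standard normal matrix $\Gamma$ satisfies
\begin{equation}\label{norm}
\Pr\big(\|\Gamma\|>\sqrt k+\sqrt{k'}+t\big)\le e^{-t^2/2}
\end{equation}
\citep{davidson}. Put $X_s=\bar X+\sqrt s\,\Xi$ for $0\le s\le1$. Since $\|\bar X\|\le2\sqrt2\,c=o(\sqrt K)$, inequality (\ref{norm}) gives the first claim. For large $K$ it also gives $E\|X_s\|^p\le L^p$ for all $0\le p\le2\sqrt K$.

Write $t(X)=e'A^{j-1}b=e'(XP)^{j-1}Xe_{K+1}$, where $P$ selects the first $K$ columns and $e_{K+1}$ the last. The gradient of $t$ is a sum of $j$ rank-one matrices, each of Frobenius norm at most $\|X\|^{j-1}$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}t(X)\le\omega j^2L^{2j-2}$.

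For the mean, let $\tilde\Xi$ be an independent copy of $\Xi$. Gaussian integration by parts gives
\[
\frac{d}{ds}E\,t(X_s)=\tfrac12E\,\nabla^2t(X_s)[\tilde\Xi,\tilde\Xi].
\]
The right side is a sum of $\binom j2$ terms $E[x'\tilde\Xi B\tilde\Xi z]$, where $x,B,z$ are functions of $X_s$ with $\|x\|\|B\|\|z\|\le\|X_s\|^{j-2}$. The rows of $\tilde\Xi$ are independent, so for fixed $B$,
\begin{equation}\label{notrace}
E[\tilde\Xi B\tilde\Xi]=B'\Omega .
\end{equation}
Hence $|E\,t(X)-t(\bar X)|\le\binom j2\omega L^{j-2}$. Adding the bias and the standard deviation proves the bound.
\end{proof}

Equation (\ref{notrace}) explains why (\ref{ridge}) behaves well. Penalized GMM multiplies by $A'$, and for square $B$ we have $E[\Xi'B\Xi]=\tr(B)\,\Omega$, which can be $K$ times larger. That trace is the many-instrument bias. Ridge IV never transposes $A$, so the trace does not arise.

\begin{assumption}\label{as-random}
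The vectors $\zeta_i=(Z_i',\eta_i',u_i)'$ are iid, with $E[Z_iZ_i']=I$, $E[Z_i(\eta_i',u_i)]=0$, and $E(x'\zeta_i)^4\le3\omega^2\|x\|^4$ for all $x$.
\end{assumption}

This assumption allows heteroskedastic and non-Gaussian errors. To handle it, and to allow transposes, we split the sample. A \emph{word} $w$ of length $|w|=j\ge0$ is a product $w(M)=w_1(M)\cdots w_j(M)$ in which each factor is $M$ or $M'$. The empty word is $I$.

\begin{lemma}[First-stage products, Version 2]\label{lem-split}
Let either assumption hold, let $M$ lie in a regular class, and let $1\le m\le\kappa$. Put $C_0=6\omega^2(1+2\Lambda^2)$. For every word with $|w|<m$ there is a statistic $\hat t_w$ with
\[
\big\|\hat t_w-e'w(M)M\beta\big\|_2\le K^{-1/2}\big(\Lambda+\sqrt{C_0m/\mu}\,\big)^{m}.
\]
If $w(M)=(M'M)^iM'$, then $\hat t_w$ is unchanged when $Z$ is replaced by $ZO$ with $O$ orthogonal.
\end{lemma}

\begin{proof}
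We first construct independent statistics $(\hat M_l,\hat y_l)$, $l=1,\dots,m$, with mean $(M,M\beta)$ and
\begin{equation}\label{var}
\operatorname{Var}\big[x'(\hat M_l,\hat y_l)z\big]\le v\|x\|^2\|z\|^2,\qquad v=C_0m/c^2 .
\end{equation}

Under Assumption \ref{as-random}, take $m$ disjoint folds of size $\lfloor n/m\rfloor\ge n/(2m)$, and average $(\sqrt n/c)Z_i(D_i',Y_i)$ over fold $l$. Because $c^2\le n$, the variable $(D_i',Y_i)z$ is a linear form in $\zeta_i$ whose coefficient has squared norm at most $(1+2\Lambda^2)\|z\|^2$. The Cauchy--Schwarz inequality gives (\ref{var}).

Under Assumption \ref{as-fixed}, we use $n\ge mK$. Choose orthogonal matrices $Q_1=I,Q_2,\dots,Q_m$, depending only on the column space of $Z$, that send it to mutually orthogonal subspaces. Let $(o_{lj})$ be an $m\times m$ orthogonal matrix with $o_{l1}=m^{-1/2}$, and put $W_l=\sqrt m\sum_jo_{lj}Q_jZ$. Then $W_l'Z=nI$, $W_l'W_l=mnI$, and $W_l'W_k=0$ for $l\ne k$. So $(\hat M_l,\hat y_l)=W_l'(D,Y)/(c\sqrt n)$ has the required properties.

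For a word of length $j-1$, define
\[
\hat t_w=e'w_1(\hat M_1)\cdots w_{j-1}(\hat M_{j-1})\,\hat y_m .
\]
Write each of the $j$ random factors as mean plus noise and expand. Consider a term with $i\ge1$ noise factors. The leftmost one has a nonrandom vector on its left and is independent of everything on its right. By (\ref{var}) it contributes at most $v$ to the second moment. Each other noise factor contributes at most $Kv$, by summing (\ref{var}) over coordinates. The term therefore has $L^2$ norm at most $K^{-1/2}(Kv)^{i/2}\Lambda^{j-i}$. Summing over terms proves the bound.

In both constructions, replacing $Z$ by $ZO$ multiplies each $(\hat M_l,\hat y_l)$ on the left by $O'$. These factors cancel in pairs when $w(M)=(M'M)^iM'$.
\end{proof}

Fix one of the two assumptions. Let $R(\hat\theta,\M)$ be the supremum of $\|\hat\theta-\theta\|_2$ over $K\times K$ matrices $M\in\M$, over $\|\beta\|\le1$, and over all designs and error laws that the assumption permits. The minimax risk is $R(\M)=\inf_{\hat\theta}R(\hat\theta,\M)$.

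\begin{theorem}[Risk bound, Version 1]\label{thm-ridge}
Let Assumption \ref{as-fixed} hold. Fix $m$ and $g_1,\dots,g_m$, and put $p(z)=\prod_j(1-g_jz)$. If $K\mu^m\to\infty$ and $\lambda\ge4\sqrt{\omega K}$, then uniformly over $\|M\|\le2$ and the other parameters,
\[
e'\beta^{(m)}=\theta-e'p(M)\beta+O_p\big((K\mu^m)^{-1/2}+\sqrt\mu\,\big).
\]
In particular, $\limsup R(\hat\theta_m,\M)\le\sup_{M\in\M}\|p(M)\|$ whenever $\Lambda\le2$.
\end{theorem}

\begin{proof}
Work on the event $\|X\|\le L$. Put $G=(I+A/\lambda)^{-1}$ and write $p(z)=1-\sum_{k=1}^ma_kz^k$. The recursion is $\beta^{(j)}=(I-g_jGA/c)\beta^{(j-1)}+g_jGb/c$. Since $G$ commutes with $A$, induction gives
\begin{equation}\label{expand}
e'\beta^{(m)}=\sum_{k=1}^ma_k\,c^{-k}e'G^kA^{k-1}b .
\end{equation}
Let $t_j=e'A^{j-1}b$. As $L/\lambda\le3/4$, the binomial series gives
\[
c^{-k}e'G^kA^{k-1}b=c^{-k}\sum_{i\ge0}\binom{-k}{i}\lambda^{-i}t_{k+i},\qquad \Big|\binom{-k}{i}\Big|\le(i+1)^k .
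\]
Put $\varepsilon_k=c^{-k}L^{k-1}$, which is $O((K\mu^m)^{-1/2})$ for $k\le m$.

Since $|t_j|\le L^j$, the terms with $k+i>\sqrt K$ total at most
\[
\varepsilon_kL\sum_{i>\sqrt K-k}(i+1)^k(3/4)^i=o(\varepsilon_k).
\]
In the other terms, replace $t_{k+i}$ by $c^{k+i}e'M^{k+i}\beta$. By Lemma \ref{lem-full}, the resulting error has $L^2$ norm at most
\[
\sqrt\omega\,\varepsilon_k\sum_{i\ge0}(i+1)^k(k+i)^2(3/4)^i=O(\varepsilon_k).
\]
After the replacement, the term $i=0$ is $e'M^k\beta$. The rest total at most $2^k\sum_{i\ge1}(i+1)^k(2c/\lambda)^i=O(\sqrt\mu)$. Substituting in (\ref{expand}) proves the expansion. Truncation gives $|\hat\theta_m-\theta|\le\min\{2,\|p(M)\|+o_p(1)\}$, and the risk bound follows.
\end{proof}

The theorem and its proof include the limit $\lambda=\infty$, where $G=I$ and (\ref{iterate}) is Richardson's iteration. Once the penalty is large enough, its size has no first-order effect. The information comes from its direction, the identity matrix.

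For a general class, let $q=\sum_{|w|<m}q_ww$ range over real combinations of words, and define
\begin{equation}\label{delta}
\Delta_m(\M)=\inf_q\ \sup_{M\in\M}\|I-q(M)M\| .
\end{equation}
The supremum is over matrices of all sizes, so $\Delta_m(\M)$ does not depend on $K$.

\begin{theorem}[Risk bound, Version 2]\label{thm-split}
Let either assumption hold, let $\M$ be regular, and let $1\le m\le\kappa$. The estimator $\hat\theta_q=\sum_wq_w\hat t_w$ satisfies
\[
R(\hat\theta_q,\M)\le\sup_{M\in\M}\|I-q(M)M\|+K^{-1/2}\big(\Lambda+\sqrt{C_0m/\mu}\,\big)^m\sum_w|q_w| .
\]
If $m$ is fixed and $K\mu^m\to\infty$, then $\limsup R(\M)\le\Delta_m(\M)$.
\end{theorem}

\begin{proof}
We have $|\theta-e'q(M)M\beta|\le\|I-q(M)M\|$. Now apply Lemma \ref{lem-split} to each word. For fixed $m$ and $q$, the second term is $O((K\mu^m)^{-1/2})$.
\end{proof}

\section{The limits of any estimator}\label{sec-lower}

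Could a procedure that is not a polynomial do better? We will build a first stage in which the first treatment is linked to the outcome only through long chains of spillovers, and then hide the chains with random signs. We need the following published inequality.

\begin{lemma}[Information percolation]\label{lem-perc}
Put independent uniform signs $s_i$ on the vertices of a finite graph. On each edge observe $\xi_{ij}=\alpha_{ij}s_is_j+N_{ij}$, with known $\alpha_{ij}$ and independent standard normal noise. Then, for two vertices $0$ and $1$,
\[
E\big[E(s_0s_1\mid\xi)^2\big]\le\sum_{\gamma}\ \prod_{ij\in\gamma}\alpha_{ij}^2 ,
\]
where $\gamma$ ranges over self-avoiding paths from $1$ to $0$.
\end{lemma}

\begin{proof}
\citet[Theorem 3.6 of the arXiv version]{abbe} prove the following for symmetric edge channels, which include these. The left side is at most the probability that $0$ and $1$ are connected when edges are opened independently with probabilities $E[E(s_is_j\mid\xi_{ij})^2]$. For an edge of weight $\alpha$, this probability equals
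\[
E[s_is_j\tanh(\alpha\xi_{ij})]=E\tanh(\alpha^2+\alpha N)\le\alpha^2,
\]
because $\tanh$ is odd and 1-Lipschitz. A union bound over paths finishes the proof.
\end{proof}

Call $(M_0,x,\beta_0)$ an \emph{$m$-hidden triple} of size $d$ if $M_0\in\M$ is $d\times d$, $\|x\|=1$, $\|\beta_0\|\le1$, and
\begin{equation}\label{hidden}
x'w(M_0)M_0\beta_0=0\qquad\text{for all }|w|<m .
\end{equation}
Its \emph{value} is $\delta=x'\beta_0$.

\begin{theorem}[Lower bound]\label{thm-lower}
Let either assumption hold and let $\M$ be regular. Suppose there is an $m$-hidden triple of size $d\le K$ and value $\delta$, with $m\ge1$. If $\rho:=288\Lambda^2d^2\mu\le1/2$, then
\[
R(\M)^2\ge\delta^2\,(1-2K\rho^{m+1})(1-e^{-n/2}).
\]
\end{theorem}

\begin{proof}
\emph{Levels.} For $0\le j<m$, let $\mathcal V_j$ be the span of the vectors $w(M_0)x$ with $|w|\le j$. Choose an orthonormal basis $f_1=x,f_2,\dots,f_d$ by extending bases of $\mathcal V_0\subseteq\dots\subseteq\mathcal V_{m-1}\subseteq\mathbb R^d$ in turn. Let the level $h(a)$ be the least $j$ with $f_a\in\mathcal V_j$, or $m$ if there is none. We work in this basis, as regularity allows.

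For $j\le m-2$, both $M_0$ and $M_0'$ map $\mathcal V_j$ into $\mathcal V_{j+1}$. The transpose of a word is a word, so (\ref{hidden}) says that $M_0\beta_0\perp\mathcal V_{m-1}$. Hence
\begin{equation}\label{levels}
(M_0)_{aa'}=0\ \text{ if }|h(a)-h(a')|\ge2,\qquad (M_0\beta_0)_a=0\ \text{ if }h(a)<m .
\end{equation}

\emph{The prior.} Let $\mathcal B_1=\{1\}$. Let $\mathcal B_2,\dots,\mathcal B_d$ be disjoint subsets of $\{2,\dots,K\}$ of size $k=\lfloor K/d\rfloor\ge K/(2d)$. Let $V$ be the $K\times d$ matrix whose columns are the indicators of these blocks, scaled to unit length. Put
\[
M_*=I+V(M_0-I)V',\qquad \beta_*=V\beta_0 .
\]
Then $M_*$ is orthogonally conjugate to $M_0\oplus I$, and $M_*\beta_*=VM_0\beta_0$. Draw independent uniform signs $s_0,\dots,s_K$, let $S=\operatorname{diag}(s_1,\dots,s_K)$, and take
\[
M=SM_*S\in\M,\qquad \beta=s_0S\beta_* .
\]
The target is $\theta=s_0s_1\delta$.

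\emph{A Gaussian experiment.} Suppose first that we observe $X^*=3c(M,M\beta)+\Gamma$, with $\Gamma$ standard normal. The diagonal entries carry no information on the signs. For $1\le i<j\le K$, entries $(i,j)$ and $(j,i)$ reduce by sufficiency to one observation of $s_is_j$. Entry $i$ of the last column is an observation of $s_0s_i$. This is the setting of Lemma \ref{lem-perc} on the vertices $0,\dots,K$, with
\[
\alpha_{ij}^2=9c^2\big[(M_*)_{ij}^2+(M_*)_{ji}^2\big],\qquad \alpha_{0i}^2=9c^2(M_*\beta_*)_i^2 .
\]
Let $\tau=72\Lambda^2c^2$. The entries of $M_0-I$ are at most $2\Lambda$ in absolute value. So $\alpha_{ij}^2\le\tau/k^2$ for $i,j\ge2$, while $\alpha_{0i}^2$ and $\alpha_{1i}^2$ are at most $\tau/k$ for $i\ge2$. Also $\alpha_{01}=0$ by (\ref{levels}). Treatments outside the blocks have no edges of nonzero weight.

Give each vertex in $\mathcal B_a$ the level $h(a)$. By (\ref{levels}), a path of nonzero weight from $1$ to $0$ starts at level $0$, climbs by at most one level per edge, and enters vertex $0$ from level $m$. It therefore has $j\ge m$ interior vertices. There are at most $K^j$ such paths, and each has product at most $\tau^{j+1}k^{-2j}$. Since $\tau K/k^2\le\rho$ and $\tau\le K\rho$,
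\begin{equation}\label{posterior}
E\big[E(s_0s_1\mid X^*)^2\big]\le K\rho\sum_{j\ge m}\rho^j\le2K\rho^{m+1}.
\end{equation}
The Bayes mean squared error given $X^*$ is thus at least $\delta^2(1-2K\rho^{m+1})$.

\emph{Return to the data.} Take $(\eta_i',u_i)'$ standard normal, so that $\epsilon_i=u_i-\eta_i'\beta$. Under Assumption \ref{as-fixed}, take any permitted $Z$. Under Assumption \ref{as-random}, take $Z$ standard normal and independent of the errors. By (\ref{norm}), $\|Z\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. Given such a $Z$ and the parameters, $(D,Y)$ has the law of
\[
\frac{ZX^*}{3\sqrt n}+\Big(I-\frac{ZZ'}{9n}\Big)^{1/2}\tilde\Gamma ,
\]
where $\tilde\Gamma$ is an independent standard normal matrix. The data can therefore be simulated from $X^*$ without knowing the parameters, so their conditional Bayes risk is no smaller.
\end{proof}

\section{Understanding the minimax risk}\label{sec-dual}

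\subsection{The two bounds as dual optimization problems}

The upper bound minimizes over polynomials, and the lower bound maximizes over hidden triples. The coefficients $q_w$ turn out to be the Lagrange multipliers of the constraints (\ref{hidden}).

\begin{proposition}[No duality gap]\label{prop-dual}
For a regular class, $\Delta_m(\M)$ is the supremum $\delta^*$ of the values of $m$-hidden triples.
\end{proposition}

\begin{proof}
Consider the bounded, finite-dimensional set
\[
\mathcal C=\Big\{\big(x'\beta,\ (x'w(M)M\beta)_{|w|<m}\big):M\in\M,\ \|x\|=1,\ \|\beta\|\le1\Big\}.
\]
Then $\delta^*=\sup\{t:(t,0)\in\mathcal C\}$ and $\Delta_m(\M)=\inf_q\sup_{(t,y)\in\mathcal C}|t-\sum_wq_wy_w|$. In particular $\delta^*\le\Delta_m(\M)$.

The set $\mathcal C$ is symmetric, since $\beta$ can be negated. It is also convex: the mixture of two of its points with weights $s$ and $1-s$ comes from
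\[
M_1\oplus M_2,\qquad(\sqrt s\,x_1,\sqrt{1-s}\,x_2),\qquad(\sqrt s\,\beta_1,\sqrt{1-s}\,\beta_2).
\]

Let $t_0>\delta^*$, so that $t_0>0$ and $(t_0,0)\notin\mathcal C$. A point outside a convex set can be properly separated from it \citep[Theorem 11.3]{rockafellar}. That is, some linear functional $\phi$ satisfies $\phi\le\phi(t_0,0)$ on $\mathcal C$ and is not constant on $\mathcal C\cup\{(t_0,0)\}$. By symmetry $|\phi|\le\phi(t_0,0)$ on $\mathcal C$, so $\phi(t_0,0)>0$. Rescale it to $\phi(t,y)=t-\sum_wq_wy_w$. This gives $\Delta_m(\M)\le t_0$.
\end{proof}

\begin{theorem}[The minimax staircase]\label{thm-main}
Let either assumption hold and let $\M$ be regular. On step $m$,
\[
R(\M)\longrightarrow\Delta_m(\M).
\]
For every $h>\Delta_m(\M)$, some interval of half-length $h$ has worst-case coverage tending to one. For $h<\Delta_m(\M)$, every interval of half-length $h$ has worst-case coverage at most $1/2+o(1)$.
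\end{theorem}

\begin{proof}
Theorem \ref{thm-split} gives the upper bound. For a fixed $m$-hidden triple, $K\rho^{m+1}\to0$ by (\ref{step}). Theorem \ref{thm-lower} and Proposition \ref{prop-dual} then give the lower bound.

If $h>\Delta_m(\M)$, choose $q$ with $\sup_\M\|I-q(M)M\|<h$. By Lemma \ref{lem-split}, the interval $\hat\theta_q\pm h$ has coverage tending to one. If $h<\Delta_m(\M)$, choose a hidden triple with $\delta>h$ and use the prior of Theorem \ref{thm-lower}. An interval of half-length $h$ contains at most one of $\pm\delta$. It therefore yields a guess of $s_0s_1$ that is correct whenever the interval covers. By (\ref{posterior}), no guess is correct with probability above $\frac12+\frac12(2K\rho^{m+1})^{1/2}+e^{-n/2}$.
\end{proof}

The limit depends neither on the noise level $\omega$ nor on the sampling assumption.

\subsection{The three first-stage classes}

Let $T_m$ be the Chebyshev polynomial. We use its extremal property \citep[Chapter 6]{saad}. For $0<s<a$, among real polynomials $p$ of degree at most $m$ with $p(0)=1$, the least value of $\max_{|t-a|\le s}|p(t)|$ is $1/T_m(a/s)$. It is attained by $T_m((a-t)/s)/T_m(a/s)$.

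\begin{proposition}\label{prop-values}
With $\ell=\lfloor m/2\rfloor$,
\[
\Delta_m(\Pc)=r^m,\qquad\Delta_m(\Sc)=\frac1{T_m(1/r)},\qquad\Delta_m(\Uc)=\frac{2r^\ell}{1+r^{2\ell}} .
\]
The first two are attained without transposes. The third is attained with the words $(M'M)^iM'$.
\end{proposition}

\begin{proof}
For $\Pc$, choose $q$ so that $I-q(M)M=(I-M)^m$. This gives the upper bound $r^m$. To see that transposes cannot help, we extend the classical argument for a disk, known as Zarantonello's lemma. Take any $q$, and let $M=I-rU$ with $U$ a plane rotation. A complex eigenvector of $U$ with eigenvalue $z$ is an eigenvector of $U'$ with eigenvalue $1/z$. So $I-q(M)M$ has the eigenvalue
\[
p(z)=1-\tilde q(1-rz,\,1-r/z)\,(1-rz),
\]
where $\tilde q$ is the commutative version of $q$ and has degree less than $m$. Now $z^{-m}p(z)$ is a polynomial in $1/z$, and it equals $r^m$ at $1/z=r$. The maximum principle gives $\max_{|z|=1}|p(z)|\ge r^m$.

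For $\Sc$, every word is a power of $M$. The spectral theorem reduces (\ref{delta}) to the Chebyshev problem with $a=1$ and $s=r$.

For $\Uc$, take $1\times1$ matrices $M=\pm t$ with $|t-1|\le r$. The even part of $1-q(t)t$ has no larger maximum on this symmetric set. It is a polynomial of degree at most $\ell$ in $t^2$, and it equals one at zero. The Chebyshev problem with $a=1+r^2$ and $s=2r$ gives the lower bound
\[
\frac{1}{T_\ell\big((r+r^{-1})/2\big)}=\frac{2}{r^\ell+r^{-\ell}} .
\]
If $p$ is the extremal polynomial, the choice $I-q(M)M=p(M'M)$ attains this bound. It uses only the words $(M'M)^iM'$ with $i<\ell$, whose length is less than $m$.
\end{proof}

\section{Results}\label{sec-results}

Call an estimator \emph{invariant} if $\hat\theta(ZO,D,Y)=\hat\theta(Z,D,Y)$ for every orthogonal $O$. Examples are 2SLS, LIML, Fuller's estimator and jackknife IV. So are penalized GMM and the over-identified ridge formula of \citet{rajkumar}, with any invariant tuning rule. Let $R^{\rm inv}$ be the minimax risk among invariant estimators.

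\begin{theorem}[The value of the pairing]\label{thm-value}
Under either assumption, on step $m$ and with $\ell=\lfloor m/2\rfloor$,
\[
R(\Pc)\to r^m,\qquad R(\Sc)\to\frac1{T_m(1/r)},\qquad
R^{\rm inv}(\Pc)=R^{\rm inv}(\Sc)\to\frac{2r^\ell}{1+r^{2\ell}} .
\]
Under Assumption \ref{as-fixed}, iterated ridge IV with any $\lambda\ge4\sqrt{\omega K}$ attains the first limit with $g_j=1$. It attains the second with $g_j^{-1}=1-r\cos\frac{(2j-1)\pi}{2m}$.
\end{theorem}

\begin{proof}
The first two limits follow from Theorem \ref{thm-main} and Proposition \ref{prop-values}. The stated $g_j$ give $p(z)=(1-z)^m$ and $p(z)=T_m((1-z)/r)/T_m(1/r)$, so Theorem \ref{thm-ridge} shows that they are attained.

Every $M\in\Uc$ has a polar decomposition $M=OH$ with $H\in\Sc$. If $(Z,D,Y)$ has first stage $M$, then $(ZO,D,Y)$ has first stage $H$ and the same $\beta$, and it satisfies the same sampling assumption. Since $\Sc\subseteq\Pc\subseteq\Uc$, an invariant estimator has the same worst-case risk on all three classes. That risk is at least $R(\Uc)$, which tends to $\Delta_m(\Uc)$. By Lemma \ref{lem-split}, Theorem \ref{thm-split} and Proposition \ref{prop-values}, an invariant estimator attains this limit.
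\end{proof}

Table \ref{tab} lists the limits for $r=1/2$. To reach a limiting error of $1/4$, iterated ridge IV needs $c^2\gg K^{1/2}$. No invariant estimator reaches it while $c^2\ll K^{5/6}$. For a given first stage, $c^2$ is proportional to $n$, so the two thresholds differ by a factor $K^{1/3}$ in sample size.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
Step $m$ &1&2&3&4&5&6\\
Begins at $c^2\asymp$ &$1$&$K^{1/2}$&$K^{2/3}$&$K^{3/4}$&$K^{4/5}$&$K^{5/6}$\\
\hline
Invariant estimators &1&4/5&4/5&8/17&8/17&16/65\\
All estimators, $\Pc$ &1/2&1/4&1/8&1/16&1/32&1/64\\
All estimators, $\Sc$ &1/2&1/7&1/26&1/97&1/362&1/1351\\
\hline
\end{tabular}
\caption{Limiting minimax root mean squared error for $r=1/2$. The estimator $\hat\theta=0$ has risk one.}\label{tab}
\end{table}

With $g_j=1$, iterated ridge IV uses neither $r$ nor $\Omega$. It can also do without $c$ and $m$ when $c$ is the average effect of an instrument on its own treatment, in the sense that $|\tr M-K|\le\sqrt K$. The priors used on a step have $\tr M=K+O(1)$, so this restriction leaves the minimax limit unchanged. The statistic $\hat c=\tr(A)/K$ has variance at most $\omega/K$, so $\hat c/c\to1$ in probability, uniformly. Using $\hat c$ multiplies term $k$ of (\ref{expand}) by $(c/\hat c)^k=1+o_p(1)$. By (\ref{step}), $\hat m=\lfloor\log K/\log(K/\hat c^2)\rfloor$ equals $m$ with probability tending to one. The resulting estimator still attains $r^m$.

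Our last result lets the number of steps grow.

\begin{theorem}[Consistency and rates]\label{thm-rate}
Under either assumption, $R(\Pc)\to0$ if and only if $\kappa\to\infty$. If $\kappa\to\infty$ and $\log\kappa=o(\log(1/\mu))$, then
\[
R(\Pc)=r^{(1+o(1))\kappa},\qquad R^{\rm inv}(\Pc)=r^{(1+o(1))\kappa/2}.
\]
\end{theorem}

\begin{proof}
Note that $K\mu^m=K^{1-m/\kappa}$. If $\kappa\to\infty$, Theorem \ref{thm-split} gives $\limsup R(\Pc)\le r^m$ for every $m$. If $\kappa\le m$ along a subsequence, then $K\mu^{m+1}\to0$ along it. Theorem \ref{thm-lower} and Propositions \ref{prop-dual} and \ref{prop-values} then give $\liminf R(\Pc)\ge r^m$ there.

For the rates, fix $0<\varepsilon<1$ and first take $m=\lfloor(1-\varepsilon)\kappa\rfloor$. The optimal polynomials in Proposition \ref{prop-values} equal one at zero and have real roots no smaller than $(1-r)^2$. Hence $\sum_w|q_w|=e^{O(m)}$. The second term in Theorem \ref{thm-split} is then at most $K^{-1/2}(Cm/\mu)^{m/2}\le K^{-\varepsilon/2+o(1)}$ for a constant $C$. This is negligible, because $\mu\to0$ implies $r^m=K^{-o(1)}$. Both upper bounds follow.

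For the lower bounds, take $m=\lceil(1+\varepsilon)\kappa\rceil$ and $\ell=\lfloor m/2\rfloor$. Let $J_j$ be the $(j+1)\times(j+1)$ matrix with ones on the diagonal, $-r$ just above it, and zeros elsewhere. Let $f_a$ denote the coordinate vectors, and put $v_j=(1-r)J_j^{-1}f_{j+1}$. Then $J_j\in\Pc$, $\|v_j\|\le1$ and $f_1'v_j=(1-r)r^j$.

Each factor of a word in $J_m$ moves an index by at most one. So $(J_m,f_1,v_m)$ is $m$-hidden for $\Pc$, with value $(1-r)r^m$. For $\Uc$, take
\[
M_0=\begin{pmatrix}0&J_\ell'\\ J_\ell&0\end{pmatrix},\qquad x=\begin{pmatrix}f_1\\0\end{pmatrix},\qquad\beta_0=\begin{pmatrix}v_\ell\\0\end{pmatrix}.
\]
This matrix is symmetric and has the same singular values as $J_\ell$. The number $x'M_0^jM_0\beta_0$ vanishes for even $j$. For $j=2i+1$ it equals $(1-r)f_1'(J_\ell'J_\ell)^if_{\ell+1}$, which vanishes for $i<\ell$ because $J_\ell'J_\ell$ is tridiagonal. Since $m-1\le2\ell$, the triple is $m$-hidden, with value $(1-r)r^\ell$.

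Both triples have size at most $m+2$. So in Theorem \ref{thm-lower}, $\rho=\mu^{1-o(1)}$ and $K\rho^{m+1}\to0$. That theorem and the inequality $R^{\rm inv}(\Pc)\ge R(\Uc)$ give the lower bounds. Finally, let $\varepsilon\to0$.
\end{proof}

\section{Conclusion}\label{sec-conc}

With one treatment, shifting the denominator and penalizing the GMM objective can be made to give the same estimator. With many treatments they use different information. The shift uses the pairing of instruments with treatments and avoids the many-instrument bias. After rescaling and iteration it attains the exact limiting minimax risk, which is of the order of the square of the best risk of any rotation-invariant method.

Three questions remain. At an edge between steps, where $K\mu^m$ has a finite positive limit, our bounds place the risk between $\Delta_m$ and $\Delta_{m-1}$ (with $\Delta_0=1$) but do not determine it. The full-sample iteration is proved minimax only under Assumption \ref{as-fixed}, and under Assumption \ref{as-random} we used sample splitting. Lastly, the higher steps are well separated only for very large $K$, so the best number of rounds at moderate $K$ needs separate study.

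\end{document}
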